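# On the Need for Majority Gates in Graph Neural Networks: A Circuit Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant-depth GCN, GIN and GAT models can be simulated by $\mathsf{TC}^0$ circuits. We ask which individual networks need the majority gates of these circuits. We prove a dichotomy for every fixed network of each of the three kinds, with arbitrary real weights, when it classifies nodes, pairs of nodes, or a given set of nodes. Either the network counts only up to a constant, and is therefore first-order definable, or majority reduces to it with polynomial overhead at infinitely many input lengths. Thus such a classifier has constant-depth circuits of size $2^{n^{o(1)}}$, even non-uniform ones with $\mathsf{MOD}_q$ gates for a prime $q$, exactly when it is first-order. The dichotomy fails when the readout is always taken over the whole graph. One three-layer GIN then defines a property that is in $\mathsf{AC}^0$ but not first-order. Another defines a property that is neither in $\mathsf{AC}^0$ nor $\mathsf{TC}^0$-hard. All results are unconditional.

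## 1 Introduction

Li, Liang, Shi, Song, Wang and Zhang [LLS+25] place three standard graph neural networks (GNNs), namely GCN, GIN and GAT, in uniform $\mathsf{TC}^0$. Their bound is the same for all weights and for every choice of the set $B$ of nodes that is read out. Some networks need much less. Testing whether a node has three red neighbors is in $\mathsf{AC}^0$, while comparing its numbers of red and blue neighbors is as hard as majority. This leads to our question:

> *Which GNNs need majority gates, and can a fixed GNN have a complexity between these two extremes?*

Barceló et al. [BKM+20] showed that the first-order node classifiers computed by GNNs are those of graded modal logic. When discussing that work, [LLS+25] identify first-order logic with $\mathsf{AC}^0$. This identification requires built-in arithmetic, which the theorem of [BKM+20] does not allow. The difference matters here, because $\mathsf{AC}^0$ can count up to $\log n$. A network might be sensitive to a count of size $j$ only inside graphs with $2^j$ nodes. It could then lie in $\mathsf{AC}^0$ without being first-order, and other growth rates could give intermediate complexities.

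We show that this cannot happen when $B$ is part of the input, and that it does happen when $B$ is the whole graph. Our contributions are the following.

- Every fixed GCN, GIN or GAT classifier of nodes, pairs or subsets either counts only up to a constant or is majority-hard (Theorem 4.9). For these classifiers, first-order logic, $\mathsf{AC}^0$ and subexponential-size $\mathsf{AC}^0[q]$ coincide (Corollary 4.10).
- With whole-graph readout, GINs of exactly the form used in [LLS+25] define a non-first-order property in $\mathsf{AC}^0$ and a property of intermediate complexity (Theorem 5.4).
- For GAT, hardness holds at all lengths. For sum aggregation with real weights and MLP updates, "infinitely many lengths" cannot be improved to "all large lengths" (Proposition 5.5).

**Roadmap.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves the dichotomy, Section 5 shows its limits, and Section 6 concludes.

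## 2 Related Work

### 2.1 Logical Expressiveness of Graph Neural Networks

The closest results characterize GNNs relative to a background logic; see the survey [KL26]. The theorem of [BKM+20] extends from first-order to monadic second-order logic [AHKL24]. Schönherr and Lutz [SL25] prove an analogue for mean aggregation, and our treatment of attention adapts their use of graph blow-ups. With global readout inside the layers, GNNs express first-order properties outside two-variable counting logic [HW25, FK26]. These results start from a classifier that is already logically definable. Our dichotomy makes no such assumption, and it gives a circuit lower bound for every classifier in its scope that is not first-order.

### 2.2 Circuit Complexity and Graph Neural Networks

Besides [LLS+25], Grohe [Gro24] relates polynomial-size families of GNNs to $\mathsf{TC}^0$ and to guarded counting logic. Those results describe a class of networks, whereas we classify its individual members. A classical precedent is the classification of the regular languages in $\mathsf{AC}^0$ [BCST92].

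Lemma 4.5 is related to the observation that rational ReLU networks with sum aggregation take few values [Ros26]. Lemma 4.6 is the exchange argument of Eisenbrand and Shmonin [ES06]. Using logarithmic counting to separate $\mathsf{AC}^0$ from first-order logic is a known idea [BIL+05]. Section 5 shows that a fixed GIN can enforce the necessary padding itself.

## 3 Preliminary

Section 3.1 defines the networks, Section 3.2 defines bounded counting, and Section 3.3 defines hardness and states the facts we cite.

**Notations.** Graphs are finite, simple and undirected. Every vertex has a label from a fixed finite set, and the label determines its input feature $h_v^0\in\mathbb R^d$. We write $A$ for the adjacency matrix, $\mathcal N(v)$ for the neighbors of $v$, $|T|$ for the number of vertices of $T$, and $|x|$ for Hamming weight. Logarithms are binary. Constants may depend on the network.

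### 3.1 Graph Neural Networks

A map is *piecewise affine* if its domain splits into finitely many semialgebraic sets on each of which it is affine. Every ReLU MLP is piecewise affine.

**Definition 3.1 (Degree-normalized layer).** For piecewise affine $F_t$ and semialgebraic real functions $a_t,b_t$, the layer computes
$$h_v^t=F_t\Big(a_t(\deg v)\,h_v^{t-1},\ \sum_{w\in \mathcal N(v)}b_t(\deg v,\deg w)\,h_w^{t-1}\Big).$$

Take $F_t(y,z)=\mathsf{ReLU}((y+z)W)$. The GCN layer of [LLS+25] has $a_t(x)=1/(x+1)$ and $b_t(x,y)=((x+1)(y+1))^{-1/2}$. Their GIN layer $\mathsf{ReLU}((A+(1+\epsilon)I)XW)$ has $a_t=1+\epsilon$ and $b_t=1$. Sum and mean aggregation with MLP updates are also included.

**Definition 3.2 (Attention layer).** For piecewise affine $F_t$ and $e_t$, the layer computes
$$h_v^t=F_t\Big(h_v^{t-1},\ \sum_{w\in \mathcal N(v)}\frac{\exp e_t(h_v^{t-1},h_w^{t-1})}{\sum_{z\in \mathcal N(v)}\exp e_t(h_v^{t-1},h_z^{t-1})}\,h_w^{t-1}\Big).$$

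This includes the GAT layer of [LLS+25], in which a vertex attends to its neighbors and not to itself.

**Definition 3.3 (Classifiers and tasks).** A *degree-normalized network* has $m$ layers of the first kind, and an *attention network* has $m$ layers of the second kind. Its classifier is
$$Q(G,B)=1\iff \mathsf{Head}\big(\mathsf{READOUT}(h_v^m:v\in B)\big)>0.$$
Here $\mathsf{Head}$ is a ReLU MLP. The readout is the average or the coordinatewise maximum, and it is $0$ for $B=\emptyset$. We distinguish three tasks.

- *Fixed-size task:* $B$ is any input set of a fixed size, for example a node or a pair.
- *Subset task:* $B$ is an arbitrary input set.
- *Graph task:* $B$ is always the whole vertex set.

Circuits for $Q$ receive the adjacency matrix, the labels and the indicator vector of $B$.

**Remark 3.4 (Precision).** The same network is used for all graph sizes, and $Q$ is defined in exact arithmetic. Our lower bounds apply to any implementation that reproduces its decisions. For a GIN node classifier with dyadic parameters and features, all values have $O(\log n)$ bits. In that case $Q$ is also the floating-point classifier that [LLS+25] place in $\mathsf{TC}^0$.

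### 3.2 Bounded Classifiers

Throughout, $r=m+1$.

**Definition 3.5 (Types and boundedness).** Fix $k\ge1$. The type $\theta_0^k(v)$ is the label of $v$. The type $\theta_{t+1}^k(v)$ consists of the label and the multiset $\{\!\{\theta_t^k(w):w\in \mathcal N(v)\}\!\}$, with multiplicities capped at $k$.

A classifier is *$k$-bounded* if it depends only on the multiset (fixed-size task) or the set (subset task) of the types $\theta_r^k(v)$ with $v\in B$. It is *bounded* if it is $k$-bounded for some $k$.

Note that $\theta^k_{t+1}(v)$ determines $\theta^k_t(v)$. There are finitely many types. Each is defined by a formula of graded modal logic, and by one of basic modal logic when $k=1$. Bounded classifiers are therefore first-order definable and lie in $\mathsf{AC}^0$.

### 3.3 Hardness and Cited Facts

Let $\mathsf{MAJ}_N(x)=1$ if and only if $|x|>N/2$, for $x\in\{0,1\}^N$.

**Definition 3.6 (Majority-hardness).** A classifier $Q$ is *hard at length $N$ with exponent $C$* if $\mathsf{MAJ}_N(x)$ is a conjunction of at most $N$ tests $Q(G_i(x),B_i(x))=\beta$. Each instance must have at most $N^C$ vertices, and each bit of its encoding must be a constant or a bit of $x$. We call $Q$ *majority-hard* if, for some $C$, this holds for infinitely many $N$.

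**Fact 3.7 ([Raz87, Smo87]).** For every prime $q$ and every depth there is $\delta>0$ such that, for all large $N$, circuits of that depth with $\mathsf{AND},\mathsf{OR},\mathsf{NOT},\mathsf{MOD}_q$ gates need size $2^{N^\delta}$ to compute $\mathsf{MAJ}_N$.

**Fact 3.8 ([FKPS85]).** For $t=O(\log n)$, testing whether $n$ bits contain at least $t$ ones is in $\mathsf{AC}^0$.

**Fact 3.9 ([Wil96]).** Every subset of $\mathbb R$ that is first-order definable with parameters in $(\mathbb R,<,+,\times,\exp)$ is a finite union of points and intervals.

## 4 Complexity of a Fixed Graph Neural Network

This section treats the fixed-size and subset tasks. Section 4.1 gives the reduction from majority, and Section 4.2 passes from graphs to forests. Sections 4.3 and 4.4 contain the main step: if arbitrarily large counts matter, then large counts matter in forests of polynomial size. Section 4.5 handles attention, and Section 4.6 states the result.

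### 4.1 Computing Majority from a Last Change

**Lemma 4.1 (Last change).** Let $g$ be a Boolean function on the positive integers with $g(J)\neq\beta$ and $g(i)=\beta$ for all $i>J$. If $N\le J$, then
$$\mathsf{MAJ}_N(x)=1\iff g(|x|+i)=\beta\ \text{ for all } i \text{ with } J-\lfloor N/2\rfloor\le i\le J .$$

*Proof.* If $|x|>N/2$, every argument exceeds $J$. Otherwise $i=J-|x|$ is in the range and its test fails. ∎

### 4.2 Reducing to Forests

A *forest instance* is a labeled rooted forest of height at most $r$, with $B$ its set of roots. In the fixed-size task it has the prescribed number of trees.

The *unravelling* of $(G,B)$ has one tree for each $v\in B$, consisting of the non-backtracking walks from $v$ of length at most $r$. Walks of length at most $m$ have the same degree as their endpoints. By induction on $t$, a walk of length at most $m-t$ has the same state $h^t$ as its endpoint. So unravelling preserves $Q$.

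**Lemma 4.2 (Repeated trees).** In the subset task, either $Q$ is hard at all lengths $N\ge2$ with one exponent, or its value on a forest instance depends only on the set of isomorphism types of the trees.

*Proof.* The second alternative always holds for the maximum readout. Suppose it fails for the average. Then there are a forest $T$, a tree $S$ and $j\ge1$ with $Q(T+jS)\ne Q(T+(j+1)S)$, where sums denote disjoint unions.

Put $g(i)=Q(NT+iS)$. The readout is a fixed rational function of $i/N$. Hence $g(jN)\ne g((j+1)N)$, and by Fact 3.9, $g$ is constant for $i\ge cN$, with $c$ independent of $N$. The last change $J$ therefore lies in $[N,cN]$. Apply Lemma 4.1, letting each input bit decide whether the root of one further copy of $S$ belongs to $B$. The instances have $O(N)$ vertices. ∎

In Sections 4.2–4.5 we assume the second alternative whenever the task is the subset task.

**Definition 4.3 (Contexts and critical counts).** A *context* $K=(T,u,S)$ consists of a forest instance $T$, a vertex $u$ of $T$, and a rooted tree $S$. Let $K[j]$ be $T$ with $j$ new copies of $S$ attached as children of $u$. We require $K[1]$ to have height at most $r$. The *size* of $K$ is $|T|+|S|$. An integer $j\ge1$ is *critical* for $K$ if $Q(K[j])\ne Q(K[j+1])$.

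**Lemma 4.4 (No large critical counts).** Let $k\ge1$. If no $j\ge k$ is critical for any context, then $Q$ is $(k+1)$-bounded.

*Proof.* Work upwards from the leaves of the unravelling. At each vertex, delete child subtrees one at a time until each isomorphism type occurs at most $k$ times. Each deletion has the form $K[j+1]\to K[j]$ with $j\ge k$, so it preserves $Q$. Writing $\theta=\theta^{k+1}$, it remains to show that $\theta_r(v)$ determines the capped tree of $v$.

For an edge $pv$, let $U_t(p,v)$ be the capped tree of non-backtracking walks from $v$ of length at most $t$ whose first step avoids $p$. We claim that $\theta_t(p)$ and $\theta_t(v)$ determine it. This is clear for $t=0$.

The types $\theta_{t+1}(v)$ and $\theta_t(p)$ determine the multiset $\{\!\{\theta_t(w):w\in \mathcal N(v)\setminus\{p\}\}\!\}$ capped at $k$. By induction they determine the multiset of the trees $U_t(v,w)$, $w\ne p$, capped at $k$. This gives $U_{t+1}(p,v)$. The same step with no excluded neighbor handles the root. ∎

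### 4.3 Compressing a Neighborhood

Capping multiplicities does not make a forest polynomially small, because a vertex can have exponentially many different child subtrees. For degree-normalized networks we can also reduce their variety. For a child $w$ of $v$, collect everything that $w$ sends to $v$ in the *message vector*
$$\mu(w)=\big(b_t(\deg v,\deg w)\,h_w^{t-1}\big)_{t=1}^m\in\mathbb R^{dm}.$$

**Lemma 4.5 (Few generators).** For a degree-normalized network there is a constant $c\ge1$ with the following property. Given $s\ge2$ and a vertex $v$ of a forest instance, there is a set $\Gamma\subset\mathbb R$ with $1\in\Gamma$ and $|\Gamma|\le s^c$ such that each of the following is a sum of at most $s^c$ elements of $\Gamma$, with repetition allowed:

- every coordinate of $\mu(w)$, for every child $w$ of $v$ whose subtree has at most $s$ vertices;
- every coordinate of $h^m_w$, for every root $w$ whose tree has at most $s$ vertices.

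*Proof.* Let $\Lambda$ consist of:

- $1$, the entries of the input features, and the coefficients of all affine pieces of all $F_t$;
- all $a_t(i)$ and $b_t(i,i')$ with $i,i'\in\{0,\dots,s\}\cup\{\deg v\}$;
- the coordinates of $h_v^0,\dots,h_v^m$.

Then $|\Lambda|=O(s^2)$. A vertex $z$ in one of the subtrees considered has degree at most $s$, and its only possible neighbor outside that subtree is $v$. Expand the affine piece of $F_t$ that applies at $z$. By induction on $t$, each coordinate of $h_z^t$ is a sum of at most $(d(s+1)+1)^t$ products of $2t+1$ elements of $\Lambda$. Let $\Gamma$ be the set of all products of $2m+1$ elements of $\Lambda$. ∎

The bound does not depend on $\deg v$, on the rest of the forest, or on whether the weights are rational.

**Lemma 4.6 (Sparse combinations, after [ES06]).** Let $z_1,\dots,z_\ell\in\mathbb R^D$. Suppose every coordinate of every $z_i$ is a sum of at most $M$ elements of one set $\Gamma$ with $|\Gamma|\le M$. For each $\lambda\in\mathbb N^\ell$ there is $\lambda'\in\mathbb N^\ell$ with at most $4D^2M^3$ nonzero entries such that $\sum_i\lambda'_iz_i=\sum_i\lambda_iz_i$.

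*Proof.* Choose $\lambda'$ with the required sum and with support of minimum size $\ell'$. Suppose two different subsets of the support have the same sum of vectors. Removing their intersection gives disjoint subsets $I\neq\emptyset$ and $I'$ with the same sum. Subtract $\min_{i\in I}\lambda'_i$ from the entries in $I$ and add it to those in $I'$. This preserves the total and shrinks the support, a contradiction.

So the $2^{\ell'}$ subset sums are distinct. Each is described by at most $DM$ integers in $[0,\ell'M]$. Hence
$$\ell'\le DM\log(\ell'M+1)\le 2DM\sqrt{\ell'M},$$
which gives the bound. ∎

### 4.4 Finding Small Contexts

**Lemma 4.7 (Small contexts).** For a degree-normalized network there is a constant $C$ such that, if $j\ge2$ is critical for some context, then some $j'\ge j$ is critical for a context of size at most $(j')^C$.

*Proof.* Let $\sigma$ be the least size of a context for which $j$ is critical, and call all such contexts of size $\sigma$ *minimal*. A *branch* of $(T,u,S)$ is a subtree rooted at a non-root vertex of $T$ or of $S$ that does not contain $u$. It *hangs from* the parent of its root.

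Let $k$ be the larger of $j$ and the greatest number of isomorphic branches that hang from one vertex in any minimal context. We first show that $\sigma\le k^{O(1)}$.

*Step 1: few branches hang from each vertex.* Let $v$ be a vertex of a minimal context $K$. Suppose all branches hanging from $v$ have at most $s$ vertices, where $s\ge k$. List their isomorphism types as $R_1,\dots,R_\ell$, with multiplicities $\lambda_i$. Put
$$z_i=(1,\ |R_i|,\ \mu_i,\ \mu_i^+),$$
where $\mu_i$ and $\mu_i^+$ are the message vectors that a branch of type $R_i$ sends to $v$ in $K[j]$ and in $K[j+1]$. By symmetry these are well defined, including when $v$ lies in $S$ and has several copies.

Apply Lemma 4.5 to both forests. Then Lemma 4.6 applies with $D=2dm+2$ and $M=2s^c$. Let $K'$ be the context obtained by replacing the multiplicities $\lambda$ with the resulting $\lambda'$.

The first coordinate of the $z_i$ shows that the degree of $v$ is unchanged, and the second shows that $K'$ has size $\sigma$. In $K'[j]$, give every vertex outside the replaced branches its states from $K[j]$. Give each new branch the states of an old branch of the same type. The message sums at $v$, or at each of its copies, are unchanged in every layer. So this assignment satisfies all layer equations and is the actual computation on $K'[j]$. The same holds for $j+1$.

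Thus $j$ is critical for $K'$, so $K'$ is minimal and every $\lambda'_i$ is at most $k$. The number of branches hanging from $v$ in $K$ is therefore
$$\sum_i\lambda_i=\sum_i\lambda'_i\le 4kD^2M^3\le s^{c_1}$$
for a constant $c_1$.

*Step 2: minimal contexts are small.* Put $s_0=k$ and $s_{h+1}=s_h^{c_1+2}$. By Step 1 and induction, a branch of height at most $h$ in a minimal context has at most $s_h$ vertices. The tree $S$ and each tree of $T$ consist of a path of at most $r+1$ vertices with branches hanging from it. So each has $k^{O(1)}$ vertices.

It remains to count the trees of $T$. In the fixed-size task their number is constant. In the subset task, consider the trees that do not contain $u$. Their states do not depend on $j$. In every minimal context they are pairwise non-isomorphic, since by our standing assumption a duplicate could be deleted.

- For the maximum readout there are at most $d$ of them, since it suffices to keep one maximizer among them for each coordinate.
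- For the average readout, apply Lemmas 4.5 and 4.6 to the vectors $(1,|R|,h^m_{\mathrm{root}(R)})$ of these trees. The resulting context has the same size, number of trees and readouts, so it is minimal. Its multiplicities are therefore at most one, and there are $k^{O(1)}$ trees.

Hence $\sigma\le k^{c_2}$ for a constant $c_2$.

*Step 3: a count of order $k$ is critical.* If $k=j$, take $j'=j$. Otherwise $k\ge j+1$, and some minimal context $K$ has $k$ isomorphic branches hanging from a vertex $v$. Delete one of them to get $K^-$. By minimality, $j$ is not critical for $K^-$. So $Q(K[i])\ne Q(K^-[i])$ for some $i\in\{j,j+1\}$.

We can pass from $K[i]$ to $K^-[i]$ by deleting one branch at each copy of $v$ in turn. One of these deletions changes $Q$. It reduces $k$ isomorphic subtrees at a vertex to $k-1$, in a forest with at most $(j+1)\sigma\le k^{c_2+1}$ vertices. So $j'=k-1\ge j$ is critical for a context of size at most $k^{c_2+1}\le(j')^{2c_2+2}$. ∎

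### 4.5 Handling Attention

The proof of Lemma 4.5 does not cover exponentials. For attention we use the fact that softmax sees only proportions.

**Lemma 4.8 (Attention).** The classifier of an attention network is either $1$-bounded or hard at all lengths $N\ge2$ with one exponent.

*Proof.* A *blow-up* replaces each vertex by an independent set of copies and each edge by a complete bipartite graph. We keep one copy of each vertex of $B$ in the readout. All copies of a vertex have equal states.

Suppose some $j\ge1$ is critical for $K=(T,u,S)$. Let $G_{N,i}$ be the blow-up of $K[1]$ in which vertices at even depth within $S$ get $i$ copies and all other vertices get $N$ copies. At each vertex other than $u$, all neighbors are multiplied by the same factor, which cancels in the softmax. At $u$, the root of $S$ gets relative weight $i/N$. So the output on $G_{N,i}$ is $f(i/N)$ for one function $f$, definable as in Fact 3.9. For a positive integer $t$, the value $f(t)$ is the output on $K[t]$.

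Put $g(i)=Q(G_{N,i})$. Then $g(jN)\ne g((j+1)N)$, and $g$ is constant for $i\ge cN$, with $c$ independent of $N$. Its last change lies in $[N,cN]$. To realize $g(|x|+i)$, start from $G_{N,i+N}$. Keep the edges at the $a$-th extra copy of each even-depth vertex of $S$ exactly when $x_a=1$. Each edge depends on at most one bit, so Lemma 4.1 gives hardness with $O(N)$ vertices.

If no $j\ge1$ is critical, then $Q$ is $2$-bounded by Lemma 4.4. Doubling every vertex preserves $Q$. In the doubled graph, every neighbor type that occurs does so at least twice. By induction, $\theta^2_t$ there is determined by $\theta^1_t$ in the original graph. So $Q$ is $1$-bounded. ∎

### 4.6 Main Result: The Dichotomy

**Theorem 4.9 (Main result).** Let $Q$ be the classifier of a degree-normalized network or an attention network, for a fixed-size task or the subset task. Exactly one of the following holds.

1. $Q$ is bounded.
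2. $Q$ is majority-hard.

For an attention network, $Q$ is $1$-bounded in the first case and hard at all lengths $N\ge2$ in the second.

*Proof.* The alternatives exclude each other by Fact 3.7. Lemma 4.2 either gives hardness or justifies our standing assumption, and Lemma 4.8 then settles attention networks.

Let the network be degree-normalized, and suppose $Q$ is not bounded. By Lemma 4.4, arbitrarily large counts are critical. By Lemma 4.7, arbitrarily large $j'$ are critical for contexts $K=(T,u,S)$ of size at most $(j')^C$.

Fix such a context. All copies of $S$ in $K[i]$ have the same states. Hence $i$ enters the computation only through $\deg u$ and as a coefficient in the sum at $u$. The output is thus a semialgebraic function of $i$. By Fact 3.9, $g(i)=Q(K[i])$ has a last change $J\ge j'$.

Apply Lemma 4.1 with $N=J$. To realize $g(|x|+i)$, take $K[i+N]$ and keep the edge from $u$ to the $a$-th extra copy of $S$ exactly when $x_a=1$. Detached copies contain no vertex of $B$ and do not affect the output. Each instance has at most $2J\cdot J^C\le N^{C+2}$ vertices. ∎

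**Corollary 4.10 (Collapse).** For $Q$ as in Theorem 4.9 and any prime $q$, the following are equivalent.

1. $Q$ is bounded.
2. $Q$ is first-order definable.
3. $Q$ is in non-uniform $\mathsf{AC}^0$.
4. $Q$ has constant-depth circuits of size $2^{n^{o(1)}}$ with $\mathsf{AND},\mathsf{OR},\mathsf{NOT},\mathsf{MOD}_q$ gates.

*Proof.* Each condition implies the next. If (4) holds and (1) fails, Theorem 4.9 gives such circuits of size $2^{N^{o(1)}}$ for $\mathsf{MAJ}_N$ at infinitely many $N$. This contradicts Fact 3.7. ∎

## 5 Limits of the Dichotomy

Section 5.1 defines graph properties that force large counts to occur only in very large graphs. Section 5.2 computes them with a GIN, and Section 5.3 bounds their complexity. Section 5.4 concerns the set of hard lengths, and Section 5.5 compares our results with earlier ones.

### 5.1 Tree Validity Problem

We use six labels: *ports* $P_0,P_1$, *connectors* $E_0,E_1$, and *markers* $M_0,M_1$. The *compatible* pairs of labels are $\{E_i,P_0\}$, $\{E_i,P_1\}$ and $\{E_i,M_i\}$ for $i=0,1$. Let $n_\tau(v)$ be the number of neighbors of $v$ with label $\tau$. A vertex is *clean* if no neighbor shares its label. For a $P_i$-vertex $u$, put $\ell(u)=n_{E_i}(u)$.

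**Definition 5.1 (Validity).** Let $\alpha\in\{1,2\}$. A graph is *$\alpha$-valid* if the following hold.

- **(V1)** Each non-isolated clean vertex has only neighbors whose labels are compatible with its own. If its label is $E_i$, then $n_{P_0}=n_{P_1}=n_{M_i}=1$. If it is $M_i$, then $n_{E_i}=1$. If it is $P_i$, then $n_{E_{1-i}}\le1$.
- **(V2)** No vertex has two neighbors whose labels form a compatible pair.
- **(V3)** Each non-isolated clean $E_i$-vertex, with $P_i$-neighbor $u$ and $P_{1-i}$-neighbor $w$, satisfies $\ell(u)=\alpha\,\ell(w)+1$.

Under (V1) and (V2), every neighbor $w$ of a clean vertex $v$ is clean. Otherwise $w$ would have two neighbors with compatible labels, namely $v$ and one with its own label.

Put $\ell_0=0$ and $\ell_{h+1}=\alpha\ell_h+1$. Thus $\ell_h=h$ for $\alpha=1$, and $\ell_h=2^h-1$ for $\alpha=2$. Let $T_0$ be a single port. Let $T_h$ be a port joined to $\ell_h$ copies of $T_{h-1}$, each through its own connector with a marker, where the index $i$ alternates between levels. Every $T_h$ is $\alpha$-valid.

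**Lemma 5.2 (Counts are small).** In an $\alpha$-valid graph with $n$ vertices, every clean port has $\ell(u)\le L_\alpha(n)$, where $L_1(n)=1+\log n$ and $L_2(n)=2^{1+\sqrt{2\log n}}$.

*Proof.* In (V3), call $w$ a child of $u$. By (V1), each clean port is a child through at most one connector. So $u$ has $\ell(u)$ distinct children, each with the smaller count $(\ell(u)-1)/\alpha$. It follows that $\ell(u)=\ell_h$ for some $h$, and that $u$ has $\ell_h\ell_{h-1}\cdots\ell_1$ distinct descendants in generation $h$. This product is at least $2^{h-1}$ for $\alpha=1$ and at least $2^{h(h-1)/2}$ for $\alpha=2$. It is also at most $n$. ∎

### 5.2 Computing Validity with a GIN

**Lemma 5.3 (A three-layer GIN).** For each $\alpha\in\{1,2\}$ there is a network with one-hot input features and three layers $\mathsf{ReLU}((A+(1+\epsilon_t)I)XW_t)$ whose graph classifier $Q_\alpha$ accepts exactly the graphs that are not $\alpha$-valid. The matrices $W_t$ have integer entries, and either readout may be used.

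*Proof.* *Layer 1.* Take $\epsilon_1=-3/2$. The convolution produces the functions
$$y_\tau(v)=n_\tau(v)-\tfrac12[v\text{ has label }\tau].$$
The function $y_\tau$ is negative exactly at clean $\tau$-vertices, and positive exactly where $n_\tau\ge1$. Let $\mathcal L$ be the set of integer combinations of ReLUs of integer linear forms in $y$. Any finitely many members of $\mathcal L$ can be supplied to the next layer. The set $\mathcal L$ contains $y_\tau$ and the following functions, for labels $\sigma\ne\tau$ and integers $c\ge0$:
$$\chi_\sigma=2\,\mathsf{ReLU}(-y_\sigma),\qquad \psi_{\sigma,\tau}=|y_\sigma|+|y_\tau|-|y_\sigma-y_\tau|,$$
$$\chi_{\sigma,\tau,c}=2\,\mathsf{ReLU}\big(-y_\tau-(2c+2)y_\sigma\big)-2\,\mathsf{ReLU}\big(-y_\tau-(2c+1)y_\sigma\big).$$

Here $\chi_\sigma$ is the indicator of clean $\sigma$-vertices. The function $\psi_{\sigma,\tau}$ is nonnegative, and it is positive exactly where $n_\sigma,n_\tau\ge1$.

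The function $\chi_{\sigma,\tau,c}$ is the indicator of clean $\sigma$-vertices with $n_\tau\le c$. At a clean $\sigma$-vertex this follows by substituting $y_\sigma=-1/2$. At a clean $\tau$-vertex both terms equal $[n_\sigma=0]$ and cancel. Elsewhere both terms vanish.

Adding suitable functions $\chi_{\sigma,\tau,0}$, $\chi_\sigma-\chi_{\sigma,\tau,c}$ and $\psi_{\sigma,\tau}$ gives a nonnegative $\pi\in\mathcal L$. It is positive at a non-isolated vertex exactly when (V1) or (V2) fails there.

*Layer 2.* Take $\epsilon_2=-1$, so that the convolution is $A$. The function $A\pi$ is nonnegative, and it vanishes everywhere exactly when (V1) and (V2) hold. Put $p_i=A\chi_{M_i}$ and $z_i=Af_i$, where
$$f_i=y_{E_i}-\alpha\,y_{E_{1-i}}+\alpha\,(\chi_{P_i}-\chi_{P_i,E_{1-i},0})-3\chi_{M_i}.$$

Assume (V1) and (V2). Then $p_i$ is the indicator of non-isolated clean $E_i$-vertices. At the three neighbors of such a vertex, $f_i$ takes the values $\ell(u)$, $1-\alpha\ell(w)$ and $-2$. So $z_i=\ell(u)-\alpha\ell(w)-1$ there.

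Since $p_i\ge0$ on every graph,
$$\min(|z_i|,p_i)=|z_i|-\mathsf{ReLU}(z_i-p_i)-\mathsf{ReLU}(-z_i-p_i).$$
Hence $\Pi=A\pi+\sum_i\min(|z_i|,p_i)$ is an integer combination of second-layer outputs. It is nonnegative, and it vanishes everywhere exactly on $\alpha$-valid graphs.

*Layer 3.* Take $\epsilon_3=0$ and output $(A+I)\Pi$ in one coordinate, which the head returns. Its average and its maximum are positive exactly when $\Pi\not\equiv0$. ∎

### 5.3 Intermediate Complexity Results

**Theorem 5.4 (No dichotomy for the graph task).**

1. $Q_1$ is in $\mathsf{AC}^0$ and is not first-order definable.
2. $Q_2$ is not in $\mathsf{AC}^0[q]$ for any prime $q$. It has constant-depth $\mathsf{AND},\mathsf{OR},\mathsf{NOT}$ circuits of size $2^{n^{o(1)}}$. Hence it is neither majority-hard nor $\mathsf{TC}^0$-hard under $\mathsf{AC}^0$ Turing reductions.

*Proof.* *Upper bounds.* Conditions (V1) and (V2) are first-order. By Lemma 5.2, a circuit may declare the graph invalid if some clean port has $\ell(u)>L_\alpha(n)$. Otherwise, it can check (V3) in constant depth and polynomial size from the predicates "$\ell(u)\ge t$" with $t\le L_\alpha(n)+1$.

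For $\alpha=1$ these predicates are in $\mathsf{AC}^0$ by Fact 3.8. For $\alpha=2$ they have DNFs of size $n^{O(L_2(n))}=2^{n^{o(1)}}$. The two non-hardness claims follow from Fact 3.7.

*$Q_1$ is not first-order.* The tree $T_h$ is $1$-valid, and duplicating one of the $h$ identical subtrees below its root makes it invalid. Duplicator wins the $h$-round Ehrenfeucht–Fraïssé game on these two trees by answering a move in an unused subtree with the same move in an unused subtree. So no sentence of quantifier rank $h$ separates them.

*$Q_2$ is not in $\mathsf{AC}^0[q]$.* Let $N=2^h-1$, and give the root of $T_h$ a total of $2N$ identical subtrees. For $x\in\{0,1\}^{2N}$, keep the three edges at the $a$-th top connector exactly when $x_a=1$. This graph has $2^{O(\log^2N)}$ vertices, and it is $2$-valid exactly when $|x|\in\{0,N\}$.

Polynomial-size $\mathsf{AC}^0[q]$ circuits for $Q_2$ would therefore test $|x|=N$ in constant depth and size $2^{O(\log^2N)}$. Fixing $N$ of the inputs lets us test any exact weight of the other $N$. A disjunction of such tests computes $\mathsf{MAJ}_N$, contradicting Fact 3.7. ∎

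### 5.4 Hard Lengths Can Have Gaps

**Proposition 5.5.** Some degree-normalized node classifier is majority-hard, but for every exponent there are infinitely many lengths at which it is not hard.

*Proof.* Use two labels, red and blue, and let $\rho$ be the indicator of red. Let $\xi=[0;a_1,a_2,\dots]$ be a continued fraction with convergents $p_i/q_i$. Choose $a_{i+1}=q_i^2$ for $i$ in an infinite set $I$, and $a_{i+1}=1$ otherwise. Take $I$ so sparse that $q_{i'}>2^{q_i^2}$ whenever $i<i'$ both lie in $I$.

Sum aggregation with MLP updates computes the score
$$1-\big|\big(A^7(\xi\mathbf 1-\rho)\big)(v)\big|-\sum_{w\in \mathcal N(v)}(\deg w-1).$$
The score is positive exactly when the component of $v$ is a star centered at $v$, with $D$ leaves of which $x$ are red, and $D^3|\xi D-x|<1$.

We use the standard bounds $1/(2q_iq_{i+1})<|\xi-p_i/q_i|<1/(q_iq_{i+1})$. For $i\in I$, they show that the star with $(D,x)=(q_i,p_i)$ is accepted. Given $k$, for large $i$ an additional red leaf causes rejection without changing $\theta_r^k(v)$. So the classifier is not bounded, and it is majority-hard by Theorem 4.9.

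Conversely, consider an accepted star with $D\ge2$. By Legendre's criterion, $x/D=p_i/q_i$ for some $i$, and so $q_i\le D$ and $D^4<2q_iq_{i+1}$. If $i\notin I$, then $q_{i+1}\le2q_i$, which gives $D<2$. Hence $i\in I$, so $q_{i+1}\le2q_i^3$ and $q_i\le D\le2q_i$.

Now take $N=2^{q_i}$ with $i\in I$ large. On graphs with at most $N^C$ vertices, only stars with at most $2\log N$ leaves are accepted. Listing them gives constant-depth circuits of size $2^{O(\log^2N)}$. By Fact 3.7, the classifier is not hard at these lengths with exponent $C$. ∎

### 5.5 Discussion

**Comparison to invariance theorems.** The characterizations in [BKM+20, AHKL24] use only invariance under unravelling. Corollary 4.10 cannot be proved that way. Take labels $a,b,c,d$, let $k=n_a(v)$, and accept $v$ when every subset of $\{1,\dots,k\}$ equals
$$\{n_d(z):z\text{ is a }c\text{-neighbor of }w\}$$
for some $b$-neighbor $w$ of $v$. This property depends only on the depth-three unravelling. Acceptance forces $2^k\le n$, so the property is in $\mathsf{AC}^0$ by Fact 3.8. It is not first-order, because one extra $a$-leaf can change the answer for arbitrarily large $k$. Lemmas 4.5 and 4.6 prevent a degree-normalized network from demanding so many different neighbors.

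**Comparison to the $\mathsf{TC}^0$ bound.** The upper bound of [LLS+25] treats all readout sets alike. Below $\mathsf{TC}^0$ they behave differently. Identifying $\mathsf{AC}^0$ with plain first-order logic is correct for fixed networks that classify nodes, pairs or subsets, and incorrect for those that classify graphs.

## 6 Conclusion

A fixed GCN, GIN or GAT that classifies nodes, pairs or subsets either counts only up to a constant or is majority-hard. Whole-graph readout lets a GIN force its input to be much larger than its counts, and intermediate complexities then appear.

Two questions remain open. Our dichotomy does not cover networks that mix attention layers with degree-normalized layers, or attention with self-loops. Also, Proposition 5.5 uses an irrational weight, and we do not know whether rational weights always give hardness at all lengths.
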